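# The worst-case order of continuous robustly stable observers for exponentially detectable Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the data window of moving horizon estimation (MHE) can be replaced by a continuous recursion. We consider discrete-time systems with $n$ states, $m$ inputs and $p$ outputs that are globally Lipschitz in the state, have additive disturbances, and are exponentially detectable with overshoot $K$ and rate $\theta$. For such systems, MHE is robustly stable with a horizon of about $M=\ln K/\ln(1/\theta)$. Fix $\theta$, $n\ge2$ and $m,p\ge1$, and let the detectability gain be at most $K^q$ for a fixed integer $q\ge2$. We show that the smallest order of a continuous, robustly exponentially stable observer is then $(m+o(1))M$ in the worst case as $K\to\infty$. Thus, to leading order, the stored inputs cannot be compressed, while the outputs require no memory. Without inputs, order $4n+5$ suffices regardless of the detectability constants. The observers are existence results and are not claimed to be computationally efficient.

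## I. Introduction

A state estimator must summarize past data. Moving horizon estimation does so by keeping a window of inputs and outputs, and it is robustly stable under exponential incremental input/output-to-state stability ($\delta$-IOSS), see, e.g., [2]–[4]. An observer keeps only its own state. The suboptimal scheme of Schiller, Wu and Müller [1] combines the two and inherits its stability from an auxiliary observer of order $n$. As its authors note, assuming such an observer may exclude some systems. This raises a basic question: if only detectability is known, how large must an observer be, and can it be smaller than the window?

*Related Work:* Incremental IOSS is necessary for the existence of a robust full-order observer [5], and a converse construction was suggested as a goal in [6, Sec. 6.2]. For autonomous systems, Kazantzis–Kravaris/Luenberger observers have an order that depends only on the system dimensions [7], [8]. Their inverse transformation is in general only uniformly continuous, so linear disturbance gains do not follow. With inputs, the transformation generally depends on the input history [9]. Lower bounds on real-valued memory are known for exact computations, see [10] and, for recursive regression, [11]. Lower bounds in bits are known for streaming regression [12]–[14]. These results do not determine the order needed for stability, where an observer may discard data and converge arbitrarily slowly.

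*Contribution:* For the class of systems in Section II, we prove the following.

1. Order $2m\lceil\ln(16K)/\ln(1/\theta)\rceil+4n+5$ suffices for robust exponential stability, for any number of outputs and any gain (Theorem 1).
2. Order $(m+o(1))M$ suffices if the dimensions and $\theta$ are fixed and the gain is polynomial in $K$ (Theorem 2).
3. There are smooth planar systems with gain $K^2$ for which continuous observers need order $mM-O(\ln M)$ merely to converge without disturbances (Theorem 3). These systems admit no auxiliary observer of the kind assumed in [1], continuous or not (Corollary 2).

To our knowledge, matching bounds on the order of robust observers were not known for this class. Several ingredients are classical. The dimension count in Lemma 2 follows embedding theory [15], and the radius update in Lemma 1 is a form of zooming [16]. Theorem 2 borrows the idea of list decoding and Prony's encoding of sparse vectors. Theorem 3 applies Lebesgue's covering theorem to a dynamic version of the index problem of communication complexity.

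*Notation:* The Euclidean norm is $\|\cdot\|$, and $(s)_+=\max\{s,0\}$. The open ball with center $x$ and radius $r$ is $B(x,r)$. The cutoff function $\chi(s)=\min\{1,(2-s)_+\}$ equals $1$ for $s\le1$ and $0$ for $s\ge2$.

## II. Setup and Preliminaries

We study the system
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t,u_t)+v_t,\tag{1}$$
with state $x_t\in\mathbb R^n$, known input $u_t\in\mathbb U\subseteq\mathbb R^m$, output $y_t\in\mathbb R^p$, and arbitrary disturbances $w_t,v_t$. The case $m=0$ is allowed.

**Assumption 1 (Regularity).** The maps $f$ and $h$ are continuous. For some $L\ge1$, they are $L$-Lipschitz in $x$ for every $u\in\mathbb U$.

**Assumption 2 (Exponential $\delta$-IOSS).** There are $K>1$, $G\ge1$ and $\theta\in(0,1)$ such that any two solutions of (1) with the same input satisfy
$$\|x_t-x_t'\|\le K\theta^t\|x_0-x_0'\|+G\sum_{j<t}\theta^{t-1-j}\big(\|w_j-w_j'\|+\|h(x_j,u_j)-h(x_j',u_j)\|\big).\tag{2}$$

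We write
$$M=\frac{\ln K}{\ln(1/\theta)},\qquad \bar G=\frac G{1-\theta}.$$

**Remark 1 (Meaning of $M$).** Consider MHE with horizon $T$, prior $\bar x$ and cost $K\theta^T\|\hat x_0-\bar x\|+G\sum_{j<T}\theta^{T-1-j}(\|\hat w_j\|+\|\hat v_j\|)$. By (2) and optimality, its error is at most twice the cost of the true trajectory, compare [2]. It therefore contracts once $2K\theta^T<1$. For fixed $\theta$, this gives a horizon $M+O(1)$ and a window of about $(m+p)M$ real numbers.

**Definition 1 (Observer of order $N$).** An observer of order $N$ is a recursion
$$\xi_0=\iota(\hat x_0),\qquad \xi_{t+1}=g_t(\xi_t,u_t,y_t),\qquad \hat x_t=\psi_t(\xi_t),$$
with $\xi_t\in\Xi_t\subseteq\mathbb R^N$. The maps $\iota$, $\psi_t$ and $g_t:\Xi_t\times\mathbb U\times\mathbb R^p\to\Xi_{t+1}$ are continuous. We call the components of $\xi_t$ *registers*.

Some regularity is needed for the order to be meaningful, since otherwise one register could encode the entire past. Finite memories are treated in Remark 3.

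**Definition 2 (RGES, cf. [1], [2]).** An observer is robustly globally exponentially stable (RGES) if there are $C>0$ and $\lambda\in(0,1)$ such that all solutions of (1) and all $\hat x_0$ satisfy
$$\|x_t-\hat x_t\|\le C\lambda^t\|x_0-\hat x_0\|+C\sum_{j<t}\lambda^{t-1-j}(\|w_j\|+\|v_j\|).$$

## III. Estimation by Repeated Search

The observers below work on blocks of length $T$, where $K\theta^T\le1/8$. Each block, with local time $t=0,\dots,T$, starts from a center $z$ and a search radius $\ell$. Let $z_t$ be the disturbance-free prediction from $z_0=z$, and put
$$e=\|x_0-z\|,\qquad d=\max_{t<T}(\|w_t\|+\|v_t\|).$$

**Definition 3 (Search).** A search is a continuous recursion that starts from $(z,\ell)$ with $\ell>0$ and reads the data of one block. Besides $\ell$, it has two kinds of registers:

- *Plain* registers hold one value $z_{t_0}$, the inputs since $t_0$, and possibly some outputs.
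- *Bounded* registers take values in a fixed bounded set.

Its last step returns, continuously, weights $\varphi_c\in[0,1]$ indexed by a fixed finite set of points $c\in\mathbb R^n$. For some $\Lambda>0$ and $\delta\in(0,1]$, every solution of (1) satisfies:

- *Soundness:* if $\varphi_c>0$, then $\|z_T+\ell c-x_T\|\le(e+\ell)/8+\Lambda d$.
- *Completeness:* if $e\le\ell$ and $d\le\delta\ell$, then $\varphi_c=1$ for some $c$.

The observer knows neither $e$ nor $d$. The first lemma shows that it can adapt the radius nevertheless.

**Lemma 1.** Let Assumptions 1 and 2 hold. If there is a search with $N$ registers, then there is an RGES observer of order $N+1$.

*Proof.* One extra register accumulates $I=\max_{t<T}\|y_t-h(z_t,u_t)\|$. By Assumption 1 and (2), we can enlarge $\Lambda$ so that
$$I\le\Lambda(e+d),\qquad \|x_T-z_T\|\le e/8+\Lambda(I+d).\tag{3}$$
Start with $z=\hat x_0$ and $\ell=0$, and output $\hat x_t=z_t$ within each block. At the end of a block, put $\beta=\min\{1,\sum_c\varphi_c\}$ and
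$$z^+=z_T+\ell\,\frac{\sum_c\varphi_c\,c}{\max\{1,\sum_c\varphi_c\}},\qquad \ell^+=\frac\ell2+2\Lambda\big(I-\beta\min\{I,2\Lambda\ell\}\big).$$
For $\ell=0$, set $\varphi=0$. Store each bounded register multiplied by $\ell$. Every term that involves these registers or the weights is then $O(\ell)$, so all updates are continuous also at $\ell=0$.

The point $z^+$ is a convex combination of $z_T$, with weight $1-\beta$, and points $z_T+\ell c$ with $\varphi_c>0$. Soundness and (3) give
$$e^+\le(e+\ell)/8+\Lambda d+(1-\beta)\Lambda I.$$
Also, $\ell^+/2\ge\ell/4+(1-\beta)\Lambda I$. Hence $\omega=(e-\ell/2)_+$ satisfies
$$\omega^+\le\omega/8+\Lambda d.\tag{4}$$

If $\ell>0$, $e\le\ell$ and $d\le\delta\ell$, then $\beta=1$ and $I\le2\Lambda\ell$, so $\ell^+=\ell/2$. Otherwise, either $e>\ell$, which gives $e\le2\omega$, or $e\le\ell\le d/\delta$. By (3), in all cases
$$\ell^+\le\ell/2+4\Lambda^2(\omega+d/\delta).\tag{5}$$
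Inequalities (4) and (5) form a stable linear cascade with initial value $(\|x_0-\hat x_0\|,0)$, and $e\le\omega+\ell/2$. This proves the RGES bound at the ends of blocks. Assumption 1 extends it to the times in between. ∎

The second lemma compresses outputs. It provides a continuous hash function under which at most $J$ well-separated output windows can collide. The bound is uniform over a parameter set that need not be compact.

**Lemma 2.** Let $P\subseteq\mathbb R^{n_\pi}$, and let $\mathcal B\subset\mathbb R^n$ be a closed ball. Let $H:P\times\mathcal B\to\mathbb R^{n_W}$ be bounded, continuous, and uniformly Lipschitz in its second argument. Suppose that integers $J,n_\sigma\ge1$ satisfy
$$Jn_\sigma>n_\pi+(J+1)n.\tag{6}$$
Then there is a bounded continuous map $F:P\times\mathbb R^{n_W}\to\mathbb R^{n_\sigma}$, uniformly Lipschitz in its second argument, with the following property. If $\pi\in P$ and $W_0,\dots,W_J\in H(\pi,\mathcal B)$ are pairwise more than $1$ apart, then
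$$\max_i\|F(\pi,W_i)-F(\pi,W_0)\|>4.$$

*Proof.* Call such tuples $(\pi,W_0,\dots,W_J)$ admissible. Let $\eta\in(0,1)$ be small. Below, $C$, $C_0$ and $D$ denote constants independent of $\eta$ and of the index $k$.

*Covering $P$.* Let $\varrho(\pi)$ be the supremum of all $\rho\le1$ such that $\|H(\pi',\zeta)-H(\pi'',\zeta)\|\le\eta$ for all $\pi',\pi''\in P\cap B(\pi,\rho)$ and $\zeta\in\mathcal B$. The function $\varrho$ is $1$-Lipschitz, and it is positive because $\mathcal B$ is compact.

Choose a maximal family of disjoint balls $B(\pi_k,r_k)$ with $\pi_k\in P$ and $r_k=\varrho(\pi_k)/20$. The family is countable, and by maximality the balls $B(\pi_k,3r_k)$ cover $P$. Call $k$ and $k'$ neighbors if $B(\pi_k,6r_k)$ meets $B(\pi_{k'},6r_{k'})$. Neighbors satisfy $|r_k-r_{k'}|\le0.3(r_k+r_{k'})$, so their radii differ by a factor below $2$. By comparing volumes, each index has at most $D$ neighbors.

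*A random hash.* Choose finitely many Lipschitz functions $\phi_l:\mathbb R^{n_W}\to[0,1]$ with supports of diameter at most $1$, such that at each point of the range of $H$ one of them equals $1$. Collect them in a vector $\phi$, and set
$$F(\pi,W)=\sum_k\chi\Big(\frac{\|\pi-\pi_k\|}{3r_k}\Big)S_k\,\phi(W).$$
Here the matrices $S_k$ have $n_\sigma$ rows and independent entries, uniform on $[0,1]$. On $B(\pi_k,3r_k)$ only neighbors of $k$ contribute. There, $F$ is bounded by $C$, is $C$-Lipschitz in $W$, and is $C/r_k$-Lipschitz in $\pi$.

Fix an admissible tuple with $\pi\in B(\pi_k,3r_k)$, and choose $l_i$ with $\phi_{l_i}(W_i)=1$. Then $\phi_{l_i}(W_{i'})=0$ for $i'\ne i$. Condition on everything except the columns $l_1,\dots,l_J$ of $S_k$. The difference $F(\pi,W_i)-F(\pi,W_0)$ is then column $l_i$ plus a constant. Thus all $J$ differences have norm below $\rho$ with probability at most $(2\rho)^{Jn_\sigma}$.

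*All tuples at once.* Partition $B(\pi_k,3r_k)\times\mathcal B^{J+1}$ into at most $C\eta^{-n_\pi-(J+1)n}$ cells, of diameter at most $\eta r_k$ in $\pi$ and at most $\eta$ in the other variables. From each cell select one point that yields an admissible tuple, if there is one. By the choice of $r_k$, each of the $J$ differences varies by at most $C_0\eta$ within a cell.

Let $\mathcal E_k$ be the event that some selected tuple has all differences of norm below $(C_0+1)\eta$. By (6), its probability is at most $C\eta$. It depends only on the matrices of neighbors of $k$, so it is mutually independent of all but $D^2$ of the other events.

The Lovász local lemma [17] states that finitely many events with this dependence can be avoided simultaneously if each has probability at most $1/(3D^2+3)$. This holds for small $\eta$. The events are open subsets of a compact product space, so some choice of $(S_k)$ avoids all of them. Every admissible tuple then has a difference of norm at least $\eta$. Multiplying $F$ by $5/\eta$ completes the proof. ∎

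To apply Lemma 2, we measure states relative to $z_t$ in units of $\ell$. On an interval starting at $t_0$, let $\bar x_t$ be the disturbance-free solution from $z_{t_0}+\ell\zeta$, and define
$$X_t(\zeta)=\frac{\bar x_t-z_t}{\ell},\qquad Y_t(\zeta)=\frac{h(\bar x_t,u_t)-h(z_t,u_t)}{\ell},\qquad \tilde y_t=\frac{y_t-h(z_t,u_t)}{\ell}.$$
The maps $X_t$ and $Y_t$ depend continuously on $\pi_t=(z_{t_0},\ell,u_{t_0},\dots,u_t)$. They vanish at $\zeta=0$ and are $L^T$-Lipschitz in $\zeta$.

If $t_0=0$, $e\le\ell$ and $d\le\delta\ell$, then $\zeta^*=(x_0-z)/\ell$ satisfies
$$\|\zeta^*\|\le1,\qquad \|\tilde y_t-Y_t(\zeta^*)\|\le TL^T\delta\quad(t<T).\tag{7}$$

## IV. Sufficient Observer Order

We first use hash functions without collisions, that is, $J=1$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $T=\lceil\ln(16K)/\ln(1/\theta)\rceil$. Then (1) has an RGES observer of order $2mT+4n+5$. In particular, order $4n+5$ suffices if $m=0$.

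*Proof.* Let $\mathcal B$ be the closed unit ball, and put $\gamma=1/(64\bar G)$, $n_\pi=n+1+mT$ and $n_\sigma=n_\pi+2n+1$. Starting from $\Sigma_0=0$, define successively
$$H_t(\zeta)=\big(\Sigma_t(\zeta),Y_t(\zeta)/\gamma\big),\qquad \Sigma_{t+1}(\zeta)=F_t(\pi_t,H_t(\zeta)),$$
where $F_t$ is given by Lemma 2 for $H_t$ and $J=1$. By induction, each $H_t$ satisfies the hypotheses of that lemma. Let $L_F\ge1$ be a common Lipschitz constant of the $F_t$ in their second argument.

The search stores $\pi_t$, a hash $\sigma_t$ and a flag $\nu_t$. Starting from $\sigma_0=0$ and $\nu_0=1$, it forms $W_t=(\sigma_t,\tilde y_t/\gamma)$ and updates
$$\sigma_{t+1}=F_t(\pi_t,W_t),\qquad \nu_{t+1}=\nu_t\,\chi\big(2L_F\operatorname{dist}(W_t,H_t(\mathcal B))\big).$$
For $c$ in a finite $\gamma$-net of the closed ball of radius $L^T$, it returns
$$\varphi_c=\nu_T\max_{\zeta\in\mathcal B}\ \chi\big(\|\Sigma_T(\zeta)-\sigma_T\|\big)\,\chi\big(\|X_T(\zeta)-c\|/\gamma\big).$$

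*Completeness.* By (7) and induction, $W_t-H_t(\zeta^*)$ and $\sigma_T-\Sigma_T(\zeta^*)$ are $O(\delta)$. For small $\delta$, we thus have $\varphi_c=1$ at a net point closest to $X_T(\zeta^*)$.

*Soundness.* Let $\varphi_c>0$, with maximizer $\zeta$. Suppose that $\|\Sigma_{t+1}(\zeta)-\sigma_{t+1}\|\le2$, as holds for $t=T-1$. Since $\nu_T>0$, some $\zeta'\in\mathcal B$ satisfies $\|H_t(\zeta')-W_t\|\le1/L_F$. Then $\|\Sigma_{t+1}(\zeta)-\Sigma_{t+1}(\zeta')\|\le3$, so Lemma 2 gives $\|H_t(\zeta)-H_t(\zeta')\|\le1$.

It follows that $\|H_t(\zeta)-W_t\|\le2$, and in particular $\|\Sigma_t(\zeta)-\sigma_t\|\le2$. Backward induction yields $\|Y_t(\zeta)-\tilde y_t\|\le2\gamma$ for all $t<T$. By (2),
$$\|z_T+\ell c-x_T\|\le2\gamma\ell+\frac{e+\ell}{16}+\bar G(d+2\gamma\ell)\le\frac{e+\ell}8+\bar Gd.$$

The search has $n_\pi+n_\sigma+1$ registers, so Lemma 1 gives the claim. ∎

The factor $2$ in Theorem 1 comes from excluding all collisions. To remove it, we accept boundedly many collisions and keep a list of candidate states. A second, coarser list is checked against the uncompressed outputs and discards candidates far from the true state.

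**Theorem 2.** Fix $n,m,p,\theta$, an integer $q\ge1$ and $\varepsilon>0$. There is $K_0$ such that every system satisfying Assumptions 1 and 2 with $K\ge K_0$ and $G\le K^q$ has an RGES observer of order at most $(m+\varepsilon)M$. The number $K_0$ does not depend on $L$.

*Proof.* *Parameters.* Fix an integer $s\ge2$ with $(m+p+1)/(s-1)<\varepsilon$. Put
$$J=ms^2+1,\qquad R=s(s+q+1)+1.$$
These three numbers are independent of $K$. Further, let
$$\tau=\Big\lceil\frac M{s-1}\Big\rceil,\qquad n_\sigma=\Big\lceil\frac\tau s\Big\rceil,\qquad \alpha=3K^{-1/s},\qquad \gamma=\frac{\alpha^R}{12\bar G}.$$
A block consists of $R$ *rounds*, and each round consists of $s$ *segments* of length $\tau$. We have $K\theta^{s\tau}\le\alpha/3$. For large $K$, we have $\alpha\le1/8$, and (6) holds with $n_\pi=n+1+ms\tau$ because $Jn_\sigma\ge ms\tau+n_\sigma$.

*Lists.* For each $r>0$, fix a maximal $r$-separated subset of $\mathbb R^n$ containing $0$. A *list of radius $r$* is a finitely supported function $\varphi$ from this set to $[0,1]$. Points with $\varphi_c>0$ are *active*. The list *holds* $\zeta$ if $\varphi_c=1$ for some $c$ with $\|\zeta-c\|\le r$.

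Consider an interval of length $t$ with normalized flow $X$, and a continuous mismatch function $E(\zeta)\ge0$. We propagate a list of radius $r$ to one of radius $r^+$ by
$$\varphi^+_{c^+}=\max_c\ \max_{\|\zeta-c\|\le r}\ \varphi_c\,\chi(E(\zeta))\,\chi\big(\|X(\zeta)-c^+\|/r^+\big).\tag{8}$$
We will use (8) finitely often per block, with prescribed radii. Since $\|X(\zeta)\|\le L^T\|\zeta\|$, all active points and their surrounding balls lie in a closed ball $\mathcal B$ that is independent of the data and of $E$. The update is continuous and has two properties.

(a) If $\varphi$ holds $\zeta$ and $E(\zeta)\le1$, then $\varphi^+$ holds $X(\zeta)$.

(b) Suppose that $\{\zeta\in\mathcal B:E(\zeta)\le2\}$ splits into $A$ classes, within each of which the normalized outputs differ by at most $4\gamma$ throughout the interval. If $r^+\ge2K\theta^tr+4\bar G\gamma$, then the number of active points grows by a factor of at most $7^nA$.

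Property (a) is immediate. For (b), fix an active $c$ and a class. By (2), the corresponding points $X(\zeta)$ form a set of diameter at most $r^+$. They can activate only points in one ball of radius $3r^+$, and such a ball contains at most $7^n$ points that are $r^+$-separated.

*One round.* Round $k=0,\dots,R-1$ starts with a list $\varphi^k$ of radius $r_k=\alpha^k$. The list $\varphi^0$ has the single active point $0$, with weight $1$. The search stores the prediction at the start of the round, the inputs of the round, and the outputs of the current segment. It performs three operations.

1. *Coarse list.* A copy of $\varphi^k$ is propagated over each segment with $E(\zeta)=\max_t\|Y_t(\zeta)-\tilde y_t\|/\gamma$. Its radius after $i$ segments is $r_{k,i}=(3K)^ir_k$. Property (b) applies with $A=1$.

2. *Fine list.* Let $H_i(\zeta)$ stack the values $Y_t(\zeta)/\gamma$ over segment $i$, where $\zeta$ now refers to the start of the round. Let $W_i$ stack the values $\tilde y_t/\gamma$, and let $\pi^i$ be the parameter at the last step of that segment. With $F_i$ from Lemma 2, the search stores $\sigma_i=F_i(\pi^i,W_i)$ before discarding the outputs. At the end of the round, it propagates $\varphi^k$ over the whole round to radius $r_{k+1}$, using
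$$E(\zeta)=\max_i\|F_i(\pi^i,H_i(\zeta))-\sigma_i\|.$$
On $\{E\le2\}$, any two values of the $i$th hash differ by at most $4$. By Lemma 2, the values of $H_i$ on this set are covered by $J$ closed unit balls. Moreover, $2K\theta^{s\tau}r_k+4\bar G\gamma\le r_{k+1}$. Hence (b) applies with $A=J^s$.

3. *Pruning.* The list for the next round is
$$\varphi^{k+1}_c=\varphi^{\rm fine}_c\,\max_{c'}\ \varphi^{\rm coarse}_{c'}\,\chi\big(\|c-c'\|/(2r_{k,s})\big).$$

The search returns $\varphi^R$.

*Completeness.* By (7) and the Lipschitz property of the $F_i$, all mismatches along the disturbance-free trajectory from $\zeta^*$ are at most $1$ for small $\delta$. By (a), both lists hold this trajectory at the end of a round. The two points that witness this are at most $r_{k+1}+r_{k,s}\le2r_{k,s}$ apart, so the pruned list also holds it. By induction, $\varphi^R$ takes the value $1$.

*Soundness.* Suppose that $\varphi^R$ has an active point, so that every $\varphi^k$ has one. Let $D_k$ be the largest value of $\|z_t+\ell c-x_t\|$ over active points of $\varphi^k$, where $t=ks\tau$. Then $D_0=e$.

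Take an active point $c$ of $\varphi^{k+1}$. It is within $4r_{k,s}$ of an active coarse point. Tracing the maximizers in (8) backward through the coarse lists gives one disturbance-free trajectory on each segment. Its outputs are within $2\gamma\ell$ of the measurements. The first piece starts within $D_k+r_k\ell$ of the true state. The gaps between consecutive pieces, and the final gap to the state represented by $c$, are at most $6r_{k,s}\ell$.

Regarding these gaps as disturbances $w'$, we obtain a solution of (1). Thus (2) gives
$$\begin{aligned}D_{k+1}&\le\alpha(D_k+r_k\ell)+\bar G(d+6r_{k,s}\ell+2\gamma\ell)\\&\le\alpha D_k+9\bar G(3K)^s\alpha^k\ell+\bar Gd.\end{aligned}$$
Consequently,
$$D_R\le\alpha^Re+9R\bar G(3K)^s\alpha^{R-1}\ell+R\bar Gd.$$
By $G\le K^q$ and the choice of $R$, the coefficient of $\ell$ is at most $9R\,3^{s+R}/((1-\theta)K)$. This is below $1/8$ for large $K$, which proves soundness.

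*Number of registers.* By (b), for all data each list has at most $Z=(7^nJ^s)^R\,7^{ns}$ active points. This number is independent of $K$ and $L$. Number the finitely many points that can be active by $i=1,2,\dots$, and store a list through its moments
$$\textstyle\sum_i i^{\,j}\varphi_i,\qquad j=0,\dots,2Z-1.$$
The difference of two lists has at most $2Z$ nonzero entries, so the moments determine the list by the Vandermonde determinant. The lists with at most $Z$ active points form a compact set. The moments are therefore bounded, and decoding them is continuous.

Only $\varphi^k$ and the coarse list need to be stored. The total number of registers is
$$n+1+ms\tau+p\tau+sn_\sigma+4Z\le\frac{ms+p+1}{s-1}M+O(1).$$
By the choice of $s$, Lemma 1 gives order at most $(m+\varepsilon)M$ for large $K$. ∎

**Remark 2 (Scope).** The observers in Theorems 1 and 2 are periodic in time. Their orders do not depend on $L$, but their disturbance gains do and may be very large. We claim no bound on computation time or on the numerical precision of the registers.

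## V. An Example with Incompressible Inputs

We use Lebesgue's covering theorem [18]: if finitely many relatively open sets cover $[0,1]^r$ and none meets two opposite faces, then some point lies in $r+1$ of them. It has the following classical consequence.

**Lemma 3.** Let $F:[0,1]^r\to\mathbb R^N$ be continuous with $N<r$. Then $F$ is constant on a set whose projection to some coordinate is all of $[0,1]$.

*Proof.* Cover the image of $F$ by open sets of diameter at most $1/k$, with no point in more than $N+1\le r$ of them. The connected components of their preimages form an open cover with the same multiplicity bound. By Lebesgue's theorem, applied to a finite subcover, one component meets two opposite faces.

Along a subsequence $k\to\infty$, these faces are fixed and the closures of the components converge in the Hausdorff metric. The limit is connected and meets both faces, and $F$ is constant on it. ∎

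In the following system, the input writes a table and the state selects one entry. The output reveals which entry was selected only after the whole table has passed.

**Theorem 3.** Let $m\ge1$, $T\ge2$ and $\theta\in(0,1)$. There is a $C^\infty$ system with $n=2$, $p=1$ and $\mathbb U=\mathbb R^m$ that satisfies Assumptions 1 and 2 with
$$K=40mT^2\theta^{-T-1},\qquad G=K^2,$$
and has the following property. For every observer of order $N\le mT-2$ and every $\hat x_0$, there is a bounded disturbance-free solution along which $\|x_t-\hat x_t\|\not\to0$. The same holds for all $n\ge2$ and $p\ge1$.

*Proof.* *The system.* Let $Q=mT$ and $\vartheta=\theta(1-1/T)$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, with $\phi(0)=1$ and $|\phi'|\le3$. Write $x=(a,b)$.

For each $i\in\{0,\dots,T-1\}$ and each choice of $j_1<\dots<j_m$ in $\{1,\dots,Q\}$, there is a *write mode* with parameter $\mu\in[0,1]^m$:
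$$f=\Big(\theta a,\ \ \vartheta b+\vartheta^{\,i+1-T}\sum_{l=1}^m\mu_l\,\phi(Q\theta^{-i}a-j_l)\Big),\qquad h=0.$$
There is also one *read mode*, with $f=(b,0)$ and $h=a$.

Assign to the modes closed unit cubes in $\mathbb R^m$ with integer corners and disjoint neighborhoods, and set $\mu_l=\sin^2(\pi u_l/2)$. Each cube is thereby mapped homeomorphically onto $[0,1]^m$. Multiply each pair $(f,h)$ by a smooth function of $u$ with values in $[0,1]$ that equals $1$ on its cube and is supported in its neighborhood. The sum over the modes is a smooth system satisfying Assumption 1.

*Detectability.* Let $\kappa=9QT\theta^{-T}$. For a state difference $\Delta=(\Delta a,\Delta b)$, define
$$V(\Delta)=|\Delta a|+\theta^{-1}(|\Delta b|-\kappa|\Delta a|)_+.$$
In a write mode, the Lipschitz constant of $b^+$ with respect to $a$ is at most $9Q\theta^{1-T}=\kappa(\theta-\vartheta)$, because $(1-1/T)^{1-T}\le3$. Hence
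$$|\Delta b^+|-\kappa|\Delta a^+|\le\vartheta(|\Delta b|-\kappa|\Delta a|),$$
and $V^+\le\theta V$. In the read mode, $V^+=|\Delta b|\le\theta V+\kappa|\Delta h|$. Since $V$ is positively homogeneous, $V^+\le\theta V+\kappa|\Delta h|$ holds for all $u$ in the absence of disturbances.

Moreover, $V$ is $(3\kappa/\theta)$-Lipschitz and $\|\Delta\|/(2\kappa)\le V(\Delta)\le2\|\Delta\|/\theta$. Iteration gives (2) with overshoot $4\kappa/\theta\le K-1$ and gain $6\kappa^2/\theta\le K^2-1$. Appending zero components to $f$ and $h$ raises each constant by at most $1$, which covers larger $n$ and $p$.

*Rounds.* A round consists of write modes $i=0,\dots,T-1$ that together use each index $j\in\{1,\dots,Q\}$ once, followed by a fixed read input. Its parameters form a table $(\mu_j)\in[0,1]^Q$. From the state $(j/Q,0)$, the round produces the outputs $0,\dots,0,\theta^Tj/Q$ and ends in the state $(\mu_j,0)$.

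*The solution.* We first construct the observer states $\xi^k$ at the starts of the rounds, beginning with $\xi^0=\iota(\hat x_0)$. Given $\xi^k$, discard an index $j$ for which $j/Q$ is closest to the first component of the current estimate, and fix its table entry at $0$. Every other grid point is at least $1/(2Q)$ away from that component.

Feed the observer the $T$ write inputs with zero outputs. Its state is then a continuous function of the remaining $Q-1>N$ table entries. By Lemma 3, this function is constant on a set $\mathcal Y_k$ of tables in which some entry $j_k$ takes every value in $[0,1]$. Let $\xi^{k+1}$ result from this constant state, the read input, and the output $\theta^Tj_k/Q$.

This defines all $\xi^k$, $\mathcal Y_k$ and $j_k$ without selecting any table. Now choose, for round $k$, a table in $\mathcal Y_k$ whose entry $j_k$ equals $j_{k+1}/Q$, and let $x_0=(j_0/Q,0)$. By induction, round $k$ starts with system state $(j_k/Q,0)$ and observer state $\xi^k$. The solution is bounded, and the error is at least $1/(2Q)$ at the start of every round. ∎

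Theorems 2 and 3 together give the main result.

**Corollary 1 (Worst-case order).** Fix $n\ge2$, $m,p\ge1$, $\theta\in(0,1)$ and an integer $q\ge2$. Let $N^*(K)$ be the least $N$ such that every system with these dimensions that satisfies Assumptions 1 and 2 with constants $K$, $G=K^q$ and $\theta$ has an RGES observer of order at most $N$. Then, as $K\to\infty$,
$$mM-O(\ln M)\le N^*(K)\le mM+o(M).$$

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 3 with the largest $T$ such that $40mT^2\theta^{-T-1}\le K$. This $T$ equals $M-O(\ln M)$. ∎

**Corollary 2 (Auxiliary observers).** Let $mT\ge4$. The planar system of Theorem 3, with state space $\mathbb R^2$, has no auxiliary observer $z^+=g_t(z,u,y)$ satisfying [1, Assumption 1], even if $g_t$ may be discontinuous.

*Proof.* That assumption provides a function $V_{\rm o}(z,x)$, bounded above and below by positive multiples of $\|z-x\|^2$, that contracts along disturbance-free solutions. Taking $x=z$ gives $g_t(z,u,h(z,u))=f(z,u)$. In write modes, $g_t(z,u,0)=f(z,u)$ is therefore continuous. The proof of Theorem 3 uses continuity only in these modes, so it applies with $N=2$ and contradicts the contraction of $V_{\rm o}$. ∎

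**Remark 3 (Finite memory).** The obstruction persists for digital estimators with arbitrary update rules. Take any $Q>mT$ in the system above, so that $K=40QT\theta^{-T-1}$ is a valid overshoot. Suppose that the estimator has at most $(Q/(mT+1))^{mT}$ memory states.

At the start of each round, maintain $mT+1$ grid points compatible with the memory. Discard the one closest to the estimate, and write a grid-valued table for the others. By the pigeonhole principle, at least $(mT+1)^{mT}$ tables lead to the same memory state. Some entry takes at least $mT+1$ values among them, so the construction continues with errors of at least $1/(2Q)$.

For a given large $K$, choose $T=\lfloor M/2\rfloor$ and $Q=\lfloor K\theta^{T+1}/(40T)\rfloor$. Then an eventual error below $K^{-1/2}$ on these solutions requires $(1/4-o(1))\,mM\log_2K$ bits.

## VI. Conclusion

For exponentially detectable, globally Lipschitz systems with additive disturbances and at least two states, we determined the worst-case order of continuous RGES observers to leading order. With fixed dimensions and rate, and gain at most $K^q$ for a fixed $q\ge2$, it equals the number of input values in an MHE window. Detectability alone therefore does not supply the auxiliary observer of [1], nor any continuous observer whose order is bounded in terms of the system dimensions. Without inputs, such a bound does exist. If the gain is unrestricted, Theorems 1 and 3 place the worst-case order between $(m-o(1))M$ and $(2m+o(1))M$, and the exact constant in that case remains open.
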